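# Local Likelihoods and Local Inverses of Invertible Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible Graph Neural Networks (GNNs) support two exact computations, inversion and likelihood evaluation. The recent INVGNN model obtains both from the dense operator $\exp(\mathbf A)$. In this work, we ask when an invertible message passing network can also perform these computations by message passing. We prove a dichotomy for analytic models on graphs of bounded degree. Either the inverse and the log-likelihood are both computed in a constant number of rounds, or both need a receptive field whose radius is linear in the number of nodes. In the second case, the likelihood separates graphs that the 1-dimensional Weisfeiler-Leman algorithm (1-WL) cannot. Hence the likelihood is bounded by 1-WL if and only if the inverse is again a message passing network. We also show that likelihoods of invertible GNNs distinguish exactly what homomorphism counts from graphs with at most one cycle distinguish. Finally, we show that the likelihood of INVGNN is bounded by 1-WL, and that no sparse replacement of $\exp(\mathbf A)$ retains this property while aggregating on regular graphs.

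## 1. Introduction

Density estimation for node features underlies tasks such as outlier detection and feature generation. Normalizing flows approach it by mapping the data invertibly to a simple distribution. Evaluating the density then requires a Jacobian determinant, and sampling requires the inverse map. When the flow is a Graph Neural Network (GNN), its forward pass is local, but neither of the other two computations needs to be.

Existing models resolve this by design. Graph normalizing flows (Liu et al., 2019) use coupling layers, whose inverses and determinants are explicit. INVGNN (Nikolentzos et al., 2026) aggregates with $\exp(\mathbf A)$, whose inverse is $\exp(-\mathbf A)$ and whose determinant is 1. Its authors use node-level log-likelihoods as anomaly scores, and they identify the density of $\exp(\mathbf A)$ as the cost of invertibility. Yet sparse invertible layers are easy to build, for instance from residual connections (Behrmann et al., 2019). This raises the question of which of them also have a likelihood that can be computed node by node. For vector data, a cheap likelihood says little about the inverse: masked autoregressive flows evaluate densities in one pass but sample sequentially (Papamakarios et al., 2017).

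A related question concerns expressive power. Message passing representations are bounded by 1-WL (Xu et al., 2019; Morris et al., 2019), which is equivalent to counting homomorphisms from trees (Dvořák, 2010; Dell et al., 2018). Derivatives of a GNN carry more information, as Eitan et al. (2025) showed by feeding them to a second network. A likelihood exposes a single function of these derivatives, and to our knowledge its power has not been determined.

The closest results on locality of inverses come from algebra. A bijective linear cellular automaton with a finite-dimensional alphabet has a local inverse (Ceccherini-Silberstein & Coornaert, 2011). A monic linear pencil is invertible on all matrix tuples exactly when its coefficients are jointly nilpotent (Klep & Volčič, 2017). An injective noncommutative polynomial map has a polynomial inverse (Augat, 2019). These results assume invertibility on all infinite configurations or on all matrix tuples. A flow is only invertible on finite graphs with real features, and this alone does not make its inverse local.

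In this paper, we show that the missing condition is locality of the likelihood. For analytic flows on graphs of bounded degree, the likelihood is local if and only if the inverse is, and both are equivalent to the likelihood being bounded by 1-WL. We then characterize the graphs that likelihoods can distinguish, and determine which graph operators can play the role of $\exp(\mathbf A)$ in INVGNN.

## 2. Preliminaries

### 2.1. Notation

Fix a degree bound $\Delta\ge2$ and a feature dimension $d\ge1$. Unless stated otherwise, a graph $G=(V,E)$ is finite, simple and undirected, with $n$ nodes, adjacency matrix $\mathbf A$ and maximum degree at most $\Delta$. An *attributed graph* also carries features $\mathbf X=(\mathbf x_v)\in(\mathbb R^d)^V$. Isomorphisms and homomorphisms of attributed graphs preserve features. A graph is *unicyclic* if it is connected and has exactly one cycle. Balls are rooted induced subgraphs.

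Assign a $k\times k$ permutation matrix $g_{uv}$ to each directed edge, with $g_{vu}=g_{uv}^{-1}$. The resulting *$k$-fold cover* of $G$ has node set $V\times[k]$, and joins $(u,i)$ to $(v,j)$ when $(g_{uv})_{ij}=1$. Features are copied from $G$.

### 2.2. Graph Neural Networks

The *view* $T_r(v)$ is the rooted tree of non-backtracking walks of length at most $r$ starting at $v$, where each walk carries the feature of its last node. Two nodes have isomorphic views of depth $r$ exactly when $r$ iterations of 1-WL give them the same color (Angluin, 1980; Krebs & Verbitsky, 2015). Covers preserve views, so 1-WL does not distinguish two $k$-fold covers of the same graph.

A *message passing map of depth $r$* is a family of maps $F_G$, one for each graph, such that $F_G(\mathbf X)_v$ depends only on the isomorphism type of $T_r(v)$. These are the maps computed by $r$ rounds of aggregation with unrestricted AGGREGATE and COMBINE functions. We always take $r\geq 1$. The map is *analytic* if each $F_G$ is real analytic. This holds, for example, with sum, mean or softmax-attention aggregation and analytic activations.

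### 2.3. Change-of-variables Formula

A *flow* is an analytic message passing map of finite depth for which every $F_G$ is a diffeomorphism of $(\mathbb R^d)^V$. Its hidden width is unrestricted. Let $\mathbf J_G$ denote its Jacobian at $\mathbf X$, and $p$ the standard Gaussian density on $\mathbb R^d$. The log-likelihood of an attributed graph is

$$\ell(G)=\sum_{v\in V}\log p\big(F_G(\mathbf X)_v\big)+\log|\det\mathbf J_G|. \tag{1}$$

It is additive over disjoint unions. We call $\ell$ *bounded by 1-WL* if it agrees on any two attributed graphs that 1-WL does not distinguish.

For a node $w$ of $T_r(v)$, let $\mathbf M_w\in\mathbb R^{d\times d}$ be the derivative of the output at the root of this tree with respect to the feature at $w$. By the chain rule, the $(v,u)$ block of $\mathbf J_G$ is the sum of $\mathbf M_w$ over the walks $w$ ending at $u$. More generally, for invertible $k\times k$ matrices with $g_{vu}=g_{uv}^{-1}$, define

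$$\mathbf J(g)_{vu}=\sum_{w:\,v\to u}\mathbf M_w\otimes g_w, \tag{2}$$

where $g_w$ is the product along $w$. For permutation matrices, $\mathbf J(g)$ is the Jacobian on the corresponding cover.

## 3. The Likelihood of an Invertible GNN

**The dichotomy.** For a unicyclic attributed graph $C$, let $C^{(k)}$ denote its connected $k$-fold cover, in which the cycle is $k$ times as long. The graphs $C^{(2k)}$ and $C^{(k)}\sqcup C^{(k)}$ are not distinguished by 1-WL. They also have the same multiset of balls of any radius less than $k$.

**Theorem 3.1.** *Every flow $F$ satisfies exactly one of the following.*

1. *(Local case.) The inverse of $F$ is an analytic message passing map of finite depth. Moreover, $\ell(G)=\sum_v\psi_G(\mathbf X)_v$ for a scalar analytic message passing map $\psi$ of finite depth.*
2. *(Global case.) There is a unicyclic attributed graph $C$ such that $\ell(C^{(2k)})\ne\ell(C^{(k)}\sqcup C^{(k)})$ for infinitely many $k$. Moreover, for all large $k$, the inverse Jacobian on $C^{(k)}$ has a nonzero block between two nodes at distance at least $k/4$.*

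*Proof.* See Appendix A. The main step shows that if the inverse transmits information far enough along a tree, then a piece of that tree can be closed into a cycle that the determinant detects. □

Each condition below holds in the local case and fails in the global case.

**Corollary 3.2.** *For a flow, the following are equivalent:*

- *(a) the inverse is a message passing map of finite depth;*
- *(b) $\ell$ is a sum of node scores given by a message passing map of finite depth;*
- *(c) $\ell$ is bounded by 1-WL;*
- *(d) on graphs with $n$ nodes, $\ell$ is determined by the multiset of attributed balls of some radius $o(n)$.*

Condition (d) allows models that see every cycle in a neighborhood and use any readout. Such models therefore compute no exact likelihood that ordinary message passing cannot. In particular, a likelihood that distinguishes a hexagon from two triangles, all with equal features, must also be sensitive to arbitrarily long cycles.

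**Expressive power.** We next determine how far likelihoods can exceed 1-WL.

**Theorem 3.3.** *Two attributed graphs $G,G'$ have the same log-likelihood under every flow if and only if $\hom(U,G)=\hom(U,G')$ for every connected attributed graph $U$, of any maximum degree, with at most one cycle.*

*Proof.* See Appendix B. □

Since $U$ can be a triangle, likelihoods are strictly more expressive than 1-WL. Since $U$ has treewidth at most two, they are bounded by the 2-dimensional folklore WL test (Dvořák, 2010).

For $\Delta\ge3$, this upper bound is also strict, by a construction in the spirit of Sunada (1985). Take a connected cover $B_0$ of $B=K_4$ with deck group $\mathbb Z_2^2$, and let $B_1,B_2,B_3$ be the intermediate double covers. Decomposing (2) into characters gives

$$\ell(B_0\sqcup B\sqcup B)=\ell(B_1\sqcup B_2\sqcup B_3)$$

for every flow. The folklore test separates these graphs by the sizes of their components.

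**Sparse graph operators.** With a single channel, the local case is very restrictive.

**Proposition 3.4.** *Let $d=1$ and let $F$ be in the local case. On $k$-regular graphs with $2\le k\le\Delta$, the output at a node depends only on the input at that node.*

*Proof.* Both $F$ and its inverse act on the infinite $k$-regular tree. Their Jacobians $\mathbf J$ and $\mathbf K$, taken at $\mathbf X$ and $F(\mathbf X)$, satisfy $\mathbf{JK}=\mathbf I$, since each entry of this identity can be checked on a finite subtree. Their entries are analytic functions of finitely many features.

Let $a$ and $b$ be the largest distances at which $\mathbf J$ and $\mathbf K$, respectively, have an entry that is not identically zero. By symmetry, no entry at that distance is identically zero. For nodes $v,w$ at distance $a+b$, we have $(\mathbf{JK})_{vw}=\mathbf J_{vu}\mathbf K_{uw}$, where $u$ lies between them at distance $a$ from $v$. A product of nonzero analytic functions is nonzero. Hence $v=w$ and $a=0$. □

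An INVGNN layer is $\mathbf H\mapsto\mathbf S f(\mathbf{HW}+\mathbf b)$ with $\mathbf S=\exp(\mathbf A)$. We assume $f'>0$. For any invertible operator $\mathbf S$, the log-determinant of the layer is

$$d\log|\det\mathbf S|+n\log|\det\mathbf W|+\sum_{v,i}\log f'\big((\mathbf{HW}+\mathbf b)_{vi}\big). \tag{3}$$

Call $\mathbf S$ *sparse* if it is a linear flow on one channel. For such an operator, all terms of the model's log-likelihood other than $\log|\det\mathbf S|$ are sums of message passing outputs. By Corollary 3.2, the likelihood is local, or bounded by 1-WL, exactly when $\mathbf S$ is in the local case. By Proposition 3.4, $\mathbf S$ is then a multiple of the identity on regular graphs of degree at least two. Thus every fixed nonconstant polynomial in $\mathbf A$, including a truncated expansion of $\exp(\mathbf A)$, is either singular on some graph or produces a global likelihood.

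**Dense graph operators.** Among spectral filters, the exponential is almost the only choice.

**Proposition 3.5.** *Let $q\colon\mathbb R\to(0,\infty)$ be analytic. With $\mathbf S=q(\mathbf A)$, the likelihood of an INVGNN model with at least one layer is bounded by 1-WL if and only if $q(x)=\exp(\alpha+\beta x+\gamma x^2)$ for some $\alpha,\beta,\gamma\in\mathbb R$.*

*Proof.* On any fixed pair of graphs, $q(\mathbf A)$ agrees with one polynomial in $\mathbf A$. Hidden representations are therefore constant on stable 1-WL colors. By (3), it remains to decide when $\operatorname{tr}h(\mathbf A)$ is bounded by 1-WL, where $h=\log q$. For quadratic $h$, this trace is $\alpha n+2\gamma|E|$, which 1-WL determines.

Conversely, write $h(2\cos\theta)=\hat h_0+2\sum_{j\ge1}\hat h_j\cos j\theta$. The coefficients decay exponentially. On the cycle of length $k\ge3$,

$$\operatorname{tr}h(\mathbf A)=k(\hat h_0+2\sigma_k),\qquad \sigma_k=\sum_{j\ge1}\hat h_{jk}.$$

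Comparing $j$ cycles of length $k$ with one of length $jk$ gives $\sigma_k=\sigma_{jk}$. Letting $j\to\infty$ gives $\sigma_k=0$. By Möbius inversion, $\hat h_k=\sum_{j\ge1}\mu(j)\sigma_{jk}=0$ for $k\ge3$. So $h$ is quadratic on $[-2,2]$, and hence everywhere. □

## 4. Examples and Limitations

**Both cases occur.** Analytic coupling flows (Liu et al., 2019) are local. They pass messages with $d=2$, so Proposition 3.4 does not extend to two channels.

The one-channel flow $\mathbf I-\varepsilon\mathbf A$, with $0<\varepsilon<1/\Delta$, is global. On a cycle of length $k$, its determinant is $(\varepsilon/\beta)^k(1-\beta^k)^2$, where $\beta\in(0,1)$ solves $\varepsilon(\beta+\beta^{-1})=1$. The likelihood gap in Theorem 3.1 is then $2\log\frac{1+\beta^k}{1-\beta^k}$, which is positive but exponentially small. Our results concern exact computation and do not rule out accurate local approximations.

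**Analyticity is necessary.** Let $\theta$ be smooth and zero on $(-\infty,0]$, with $\theta(1)=1$. Consider

$$(a_v,x_v)\mapsto\Big(a_v,\;x_v+\sum_{u\in\mathcal N(v)}\theta(a_u-a_v)\,x_u\Big),$$

where $\mathcal N(v)$ is the neighborhood of $v$. Ordering the nodes by $a_v$ shows that this is a diffeomorphism with determinant 1, so its likelihood is local. On a path with $a_i=i$, however, the inverse is $x_1=z_1-z_2+z_3-\cdots$.

**The degree bound is necessary.** The map

$$x_v\mapsto x_v+\sum_{u\in\mathcal N(v),\ \deg u>\deg v}x_u$$

has depth two and determinant 1 on all graphs. Along a path whose nodes have degrees $2,3,\dots,\Delta$, its inverse needs depth at least $\Delta-2$. The depths in Theorem 3.1 must therefore depend on $\Delta$. Our proof shows that they are finite but gives no practical bound.

## 5. Conclusion

For analytic flows on graphs of bounded degree, exact local sampling and exact local likelihood evaluation are equivalent, and both are equivalent to the likelihood staying within 1-WL. All other flows have likelihoods that detect some arbitrarily long cycles, and together they attain the power of homomorphism counts from graphs with at most one cycle. INVGNN combines aggregation by a scalar operator with a likelihood bounded by 1-WL, and on regular graphs this combination requires a dense operator. Finding the optimal depth of the inverse in the local case remains open.

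## A. Proof of Theorem 3.1

Fix a flow $F$ of depth $r$. We prepare the proof with five Lemmas. The first gives a criterion for the global case. The next three show that the inverse is local whenever this criterion fails. The last passes from the inverse to the likelihood.

Let $C$ be a unicyclic attributed graph with a directed cycle edge $e$. In (2), put a scalar $t$ on $e$ and 1 on all other edges. This gives

$$\mathbf J(t)=\sum_{|j|\le r}\mathbf J_jt^j,\qquad P_C(t)=\det\mathbf J(t).$$

The universal cover of $C$ is a chain of copies of $C-e$ indexed by $\mathbb Z$. The matrix $\mathbf J_j$ is the block of its Jacobian with rows in copy $0$ and columns in copy $j$. The graph $C^{(k)}$ is the same chain indexed by $\mathbb Z/k$, so its Jacobian is block circulant and

$$\det\mathbf J_{C^{(k)}}=\prod_{\zeta^k=1}P_C(\zeta). \tag{4}$$

In particular, $P_C$ is a real Laurent polynomial that vanishes at no root of unity. Products of the form (4) are known as cyclic resultants (Fried, 1988).

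**Lemma A.1.** *If $P_C$ has a nonzero complex root, then $C$ has both properties of the global case.*

*Proof.* Write $P_C(t)=ct^a\prod_{i=1}^s(t-\alpha_i)$ with $s\ge1$ and all $\alpha_i\ne0$. Set $\beta_i=\alpha_i$ if $|\alpha_i|\le1$, and $\beta_i=1/\alpha_i$ otherwise. The multiset of the $\beta_i$ is closed under conjugation and contains no root of unity. Hence both products $\prod_i(1\pm\beta_i^k)$ are positive. By (4),

$$|\det\mathbf J_{C^{(k)}}|=M^k\prod_i(1-\beta_i^k),\qquad M=|c|\prod_i\max(1,|\alpha_i|).$$

The Gaussian terms in (1) cancel, so

$$\ell(C^{(2k)})-2\ell(C^{(k)})=\log\frac{\prod_i(1+\beta_i^k)}{\prod_i(1-\beta_i^k)}.$$

This is zero exactly when $\sum_{I}\big(\prod_{i\in I}\beta_i\big)^k=0$, where $I$ ranges over the subsets of $[s]$ of odd size. After collecting equal terms, this is a power sum with distinct nonzero bases and positive coefficients. By the Vandermonde determinant, it cannot vanish for $2^{s-1}$ consecutive values of $k$. This proves the first property.

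Now let $k>4r$, and suppose that the inverse Jacobian on $C^{(k)}$ vanishes at all distances of at least $k/4$. It is block circulant, so there is $\mathbf K(t)=\sum_{|j|<k/4}\mathbf K_jt^j$ with $\mathbf J(t)\mathbf K(t)\equiv\mathbf I$ modulo $t^k-1$. All exponents in this product have absolute value less than $k/2$, so the congruence is an equality. Then $P_C$ has no nonzero root, a contradiction. □

The next Lemma is an analogue, for linear relations, of the theorem of Jacob (1980) on pseudo-regular factors in long matrix products. Its exterior algebra step follows Lovász (1977) and Frankl (1982).

For a subspace $R\subseteq\mathbb C^N\times\mathbb C^N$, let $\operatorname{dom}R$ and $\operatorname{im}R$ be its projections to the first and second factors. Let $\ker R=\{x:(x,0)\in R\}$ and $\operatorname{ind}R=\{y:(0,y)\in R\}$. Then

$$\dim R=\dim\operatorname{dom}R+\dim\operatorname{ind}R=\dim\operatorname{im}R+\dim\ker R. \tag{5}$$

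**Lemma A.2.** *For every $N$ there is $m$ with the following property. Suppose that subspaces $R_{pq}\subseteq\mathbb C^N\times\mathbb C^N$, for $1\le p<q\le m$, satisfy:*

1. *for $o<p<q$, we have $(x,z)\in R_{oq}$ if and only if $(x,y)\in R_{op}$ and $(y,z)\in R_{pq}$ for some $y$;*
2. *$\dim R_{pq}\ge N$;*
3. *$\operatorname{ind}R_{op}\cap\ker R_{pq}=0$ for $o<p<q$;*
4. *$\operatorname{dom}R_{pq}\ne\ker R_{pq}$.*

*Then some $R_{pq}$ contains a pair $(x,\tau x)$ with $x\ne0$ and $\tau\in\mathbb C\setminus\{0\}$.*

*Proof.* Let $L=4^N+1$. By Ramsey's theorem, for large $m$ we can keep $L+2$ indices, renamed $0,\dots,L+1$, on which each of the four dimensions on the right of (5) is constant.

By condition 1, increasing $q$ can only shrink $\operatorname{dom}R_{pq}$ and enlarge $\ker R_{pq}$. Decreasing $p$ can only shrink $\operatorname{im}R_{pq}$ and enlarge $\operatorname{ind}R_{pq}$. Since the dimensions are constant, we may write

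$$\operatorname{dom}R_{pq}=D_p,\quad\ker R_{pq}=K_p,\quad\operatorname{im}R_{pq}=I_q,\quad\operatorname{ind}R_{pq}=O_q.$$

Fix $1\le p\le L$. If $y\in O_p\cap D_p$, choose $(y,z)\in R_{p,p+1}$. Then $(0,z)\in R_{0,p+1}$, so $z\in O_{p+1}$ and $(0,z)\in R_{p,p+1}$. Subtracting gives $y\in K_p$, and condition 3 gives $y=0$.

If $y\in I_p\cap K_p$, choose $(x,y)\in R_{0p}$. Then $(x,0)\in R_{0,p+1}$, so $x\in K_0$ and $(x,0)\in R_{0p}$. Subtracting gives $y\in O_p$, and again $y=0$. With condition 2 and (5), we obtain

$$\mathbb C^N=O_p\oplus D_p=I_p\oplus K_p.$$

Let $[U]$ be the wedge product of a basis of a subspace $U$, and identify $\Lambda^N\mathbb C^N$ with $\mathbb C$. The $L\times L$ matrix

$$\Gamma_{qp}=\big([O_q]\wedge[D_p]\big)\big([I_q]\wedge[K_p]\big)$$

has nonzero diagonal entries. Its entries are bilinear in $[O_q]\otimes[I_q]$ and $[D_p]\otimes[K_p]$, so its rank is at most $4^N<L$. It is therefore not triangular, and $\Gamma_{qp}\ne0$ for some $p<q$. For this pair, $\mathbb C^N=O_q\oplus D_p$ and $I_q\cap K_p=0$.

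For $x\in D_p$, the set $\{y:(x,y)\in R_{pq}\}$ is a coset of $O_q$, so it contains a unique element $\Theta x$ of $D_p$. The linear map $\Theta\colon D_p\to D_p$ has kernel $K_p$ and image contained in $I_q$. It is nonzero by condition 4, and its image meets its kernel trivially. Hence it is not nilpotent, and it has a nonzero eigenvalue $\tau$. □

**Lemma A.3.** *Suppose that no $P_C$ has a nonzero root. For each finite $\Sigma\subset\mathbb R^d$ there is $\rho$ such that, on every tree $T$ with features in $\Sigma$, we have $(\mathbf J_T^{-1})_{ba}=0$ whenever $\operatorname{dist}(a,b)>\rho$.*

*Proof.* Write $\mathbf J=\mathbf J_T$ and suppose that $(\mathbf J^{-1})_{ba}\ne0$. Then there is $\xi^*\colon V\to\mathbb C^d$ such that $\mathbf J\xi^*$ is supported at $a$ and $\xi^*_b\ne0$.

Each edge of the path from $a$ to $b$ splits $T$ into a left side, containing $a$, and a right side. Its *collar* consists of the nodes within distance $r$ of both its endpoints. We regard the collar as an attributed tree with a marked directed edge. There are finitely many isomorphism types of collars.

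If $\operatorname{dist}(a,b)$ exceeds a constant depending only on $r,d,\Delta$ and $|\Sigma|$, we can choose path edges $e_1,\dots,e_m$, ordered from left to right, at mutual distance greater than $2r$ and with isomorphic collars $B_1,\dots,B_m$. Here $m$ is given by Lemma A.2 for $N=d|B_1|$. We identify each collar with $B_1$, so that restrictions $\xi|_{B_p}$ lie in $\mathbb C^N$. Let $W_{pq}$ be the set of nodes to the right of $e_p$ and to the left of $e_q$, and define

$$R_{pq}=\big\{(\xi|_{B_p},\xi|_{B_q}):(\mathbf J\xi)_v=0\text{ for all }v\in W_{pq}\big\}.$$

A row of $\mathbf J$ on one side of $e_p$ reaches the other side only inside $B_p$. Hence two functions that agree on $B_p$ can be *glued* at $e_p$, taking the first on the left and the second on the right, and each retains its values of $\mathbf J\xi$ on its own side. This proves condition 1 of Lemma A.2.

Suppose that $\mathbf J\xi=0$ on $W_{pq}$ and $\xi=0$ on $B_p\cup B_q$. Gluing zero on both sides gives an element of $\ker\mathbf J=0$, so $\xi=0$ on $W_{pq}$. Applied to $W_{oq}$, after gluing at $e_p$, this proves condition 3.

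It also shows that a solution on $U=W_{pq}\cup B_p\cup B_q$ is determined by its two restrictions. The left part of $B_p$ and the right part of $B_q$ together have $|B_1|$ nodes. So there are $N$ more unknowns than equations, which proves condition 2.

If condition 4 failed, then $(\xi^*|_{B_p},0)\in R_{pq}$. Glue $\xi^*$, a solution realizing this pair, and zero. The result has the same image under $\mathbf J$ as $\xi^*$ but vanishes at $b$. This contradicts the injectivity of $\mathbf J$.

Lemma A.2 now provides $p<q$, a scalar $\tau\ne0$, and a solution $\xi$ on $W_{pq}$ with $\xi|_{B_q}=\tau\,\xi|_{B_p}\ne0$. Form a unicyclic graph $C$ on $W_{pq}$ by adding an edge $e$ directed from the left endpoint of $e_q$ to the right endpoint of $e_p$. This graph is simple, and its nodes have the same degrees as in $T$.

The collar isomorphism identifies $U$ with the $r$-neighborhood of copy $0$ in the universal cover of $C$. Under this identification, the left part of $B_p$ is the left part of $B_q$ in copy $-1$, and the right part of $B_q$ is the right part of $B_p$ in copy $1$. The function that equals $\tau^j\xi|_{W_{pq}}$ on copy $j$ therefore agrees with $\xi$ on $U$. It follows that $\xi|_{W_{pq}}\ne0$ and

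$$\sum_j\mathbf J_j\,\tau^j\,\xi|_{W_{pq}}=0.$$

Thus $P_C(\tau)=0$, a contradiction. □

To pass to real features, we use a finite witness argument in the spirit of Amir et al. (2023). It relies on the theorem of Frisch (1967) that *the ring of germs of real analytic functions along a compact cube in Euclidean space is Noetherian*.

**Lemma A.4.** *There is a finite $\Sigma\subset\mathbb R^d$ such that, for every tree $T$, any minor of $\mathbf J_T$ that vanishes on $\Sigma^V$ vanishes identically.*

*Proof.* Let $Q=[0,1]^d$. Fix a minor $\mu$ and a node $v$. Only rows of nodes within distance $r$ of $v$ depend on $\mathbf x_v$. These rows are determined by the ball of radius $2r$ around $v$, and are supported in it. Laplace expansion along those of them that occur in $\mu$ gives

$$\mu=\langle\boldsymbol\alpha,\mathbf h(\mathbf x_v,\mathbf y)\rangle.$$

Here $\mathbf y$ lists the other features in the ball, $\mathbf h$ lists all minors of this local submatrix (including the empty minor 1), and $\boldsymbol\alpha$ is independent of $\mathbf x_v$. The analytic function $\mathbf h$ depends only on the shape of the ball.

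Consider the module generated by the vectors $\mathbf h(\mathbf x,\cdot)$, for $\mathbf x\in Q$, over the ring of germs along the unit cube of $\mathbf y$. By Frisch's theorem, finitely many of these vectors generate it. Let $\Sigma\subset Q$ contain the corresponding points $\mathbf x$ for each of the finitely many shapes.

At every $\mathbf y$ in the cube, each $\mathbf h(\mathbf x,\mathbf y)$ with $\mathbf x\in Q$ is then a linear combination of the $\mathbf h(\mathbf s,\mathbf y)$ with $\mathbf s\in\Sigma$. So if $\mu\ne0$ at a point of $Q^V$, we can replace $\mathbf x_v$ by an element of $\Sigma$ while keeping $\mu\ne0$. A nonzero analytic function is nonzero somewhere on $Q^V$. Replacing the features one at a time completes the proof. □

**Lemma A.5.** *If $\Phi=F^{-1}$ is a message passing map of finite depth, then $\lambda(G)=\log|\det\mathbf J_G|$ is the sum of the outputs of an analytic message passing map of finite depth.*

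*Proof.* Let $r'$ be the depth of $\Phi$. We first show that $\lambda(\tilde G)=k\lambda(G)$ for every $k$-fold cover $\tilde G$ of $G$.

Define $\mathbf M'_w$ and $\mathbf K(g)$ as in (2), for $\Phi$ at $F_G(\mathbf X)$. Apply the chain rule to $F\circ\Phi=\mathrm{id}$ at the root of $T_{r+r'}(v)$. It shows that the sum of $\mathbf M_{w_1}\mathbf M'_{w_2}$, over pairs whose concatenation reduces to $w$ after cancelling backtracks, is $\mathbf I$ if $w$ is the empty walk and zero otherwise. Cancelling backtracks does not change $g_w$. Hence $\mathbf J(g)\mathbf K(g)=\mathbf I$ for all invertible complex matrices $g_e$.

Thus $\det\mathbf J(g)$ is a unit in the ring of polynomials in the entries of the $g_e$ (one orientation per edge) with each $\det g_e$ inverted. Since determinants are irreducible polynomials,

$$\det\mathbf J(g)=c\prod_e(\det g_e)^{a_e},\qquad a_e\in\mathbb Z.$$

Taking all $g_e=\mathbf I$ gives $c=(\det\mathbf J_G)^k$. Permutation matrices have determinant $\pm1$, which proves the claim.

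Next, fix an edge $e$ and let $U$ be the set of nodes within distance $2r$ of it. The matrix $\mathbf E=\mathbf J_G-\mathbf J_{G-e}$ is supported on $U\times U$, so

$$\lambda(G)-\lambda(G-e)=\log\big|\det\big(\mathbf I+(\mathbf J_{G-e}^{-1})_{UU}\,\mathbf E_{UU}\big)\big|.$$

Each row of the inverse Jacobian is determined by a ball of radius $r+r'$. The increment is therefore an analytic function of the attributed subgraph within distance $L=3r+r'$ of $e$.

Insert the edges of $G$ in uniformly random order, as in the definition of the Shapley value. The expected increment at $e$ depends only on the same subgraph. Assign to each node its value of $\lambda$ as an isolated node, plus half the expected increment of each incident edge. This gives

$$\lambda(G)=\sum_v\psi_0\big(\text{ball of radius }L+1\text{ around }v\big).$$

Finally, every connected graph has a finite cover of girth greater than $2L+3$, because free groups are residually finite. In such a cover, these balls are the views of $G$. Applying the formula to the cover and dividing by its number of sheets gives $\lambda(G)=\sum_v\psi_0(T_{L+1}(v))$. Additivity extends this to disconnected graphs. □

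We can now prove the Theorem. The two cases are exclusive, because the likelihood in the local case is bounded by 1-WL. If some $P_C$ has a nonzero root, Lemma A.1 gives the global case.

Otherwise, take $\Sigma$ from Lemma A.4 and $\rho$ from Lemma A.3. By Cramer's rule, $(\mathbf J_T^{-1})_{ba}=0$ on every tree, for all real features, whenever $\operatorname{dist}(a,b)>\rho$. Since $F_T^{-1}$ is defined on all of $(\mathbb R^d)^V$, its output at $b$ depends only on inputs within distance $\rho$ of $b$.

Let $G$ be any graph, let $\mathbf Z=F_G(\mathbf X)$, and let $T$ be the tree underlying $T_{\rho+r}(v)$. Copy $\mathbf X$ and $\mathbf Z$ to features $\tilde{\mathbf X}$ and $\tilde{\mathbf Z}$ on $T$. Then $F_T(\tilde{\mathbf X})$ agrees with $\tilde{\mathbf Z}$ within distance $\rho$ of the root. Hence

$$\mathbf x_v=F_T^{-1}\big(F_T(\tilde{\mathbf X})\big)_{\mathrm{root}}=F_T^{-1}(\tilde{\mathbf Z})_{\mathrm{root}}.$$

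So $F^{-1}$ is a message passing map of depth $\rho+r$, and it is analytic by the inverse function theorem. Lemma A.5 and (1) give the local case. □

## B. Proof of Theorem 3.3

Run 1-WL on $G\sqcup G'$ until it stabilizes, and let $\mathbf D_c$ be the diagonal indicator matrix of the stable color $c$. Let $\mathcal A$ be the algebra generated by $\mathbf A$ and the $\mathbf D_c$. It is spanned by the products

$$\mathbf D_{c_0}\mathbf A\mathbf D_{c_1}\cdots\mathbf A\mathbf D_{c_k},\qquad k\ge0. \tag{6}$$

Its elements are block diagonal, with one block for each graph. We show that both conditions of the Theorem are equivalent to the following one.

**(T)** *The two blocks of every element of $\mathcal A$ have equal traces.*

**Homomorphism counts.** For a rooted attributed tree, consider the function sending $v$ to the number of homomorphisms that map the root to $v$. These functions are constant on stable colors. Their span contains the indicators of the feature values, and is closed under pointwise products and multiplication by $\mathbf A$. It therefore consists of the functions constant on the classes of an equitable partition that refines the features. The stable coloring is the coarsest such partition, so the span is exactly the space of functions constant on stable colors.

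Hence (T) says that the two graphs agree on $\operatorname{tr}\operatorname{diag}(f)$ and on

$$\operatorname{tr}\big(\operatorname{diag}(f_1)\mathbf A\cdots\operatorname{diag}(f_k)\mathbf A\big)$$

for all rooted tree counts $f,f_1,\dots,f_k$. The first expression counts homomorphisms from a tree. The second is zero for $k=1$ and a tree count for $k=2$. For $k\ge3$, it counts homomorphisms from a cycle of length $k$ with trees attached. Every connected graph with at most one cycle arises in this way.

**(T) implies equal likelihoods.** The graphs have equally many nodes of each color, so the Gaussian terms in (1) agree. Two non-backtracking walks with the same sequence of stable colors are related by an isomorphism of views, built level by level using equitability. Thus $\mathbf M_w$ depends only on the color sequence of $w$.

Let $\mathbf N(c_0,\dots,c_j)$ be the matrix that counts non-backtracking walks with a given color sequence between each pair of nodes. Then $\mathbf N(c_0)=\mathbf D_{c_0}$ and

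$$\mathbf N(c_0,\dots,c_j)=\mathbf N(c_0,\dots,c_{j-1})\mathbf A\mathbf D_{c_j}-\kappa\,\mathbf N(c_0,\dots,c_{j-2}).$$

The last term removes walks that backtrack at their final step. It is absent unless $j\ge2$ and $c_j=c_{j-2}$. In that case, $\kappa$ is the number of neighbors of color $c_{j-1}$ of a node of color $c_{j-2}$, reduced by one if $j\ge3$ and $c_{j-3}=c_{j-1}$.

By induction, all these matrices lie in $\mathcal A$. The Jacobian therefore lies in $\mathcal A\otimes\mathbb R^{d\times d}$, and (T) gives $\operatorname{tr}\mathbf J_G^k=\operatorname{tr}\mathbf J_{G'}^k$ for all $k\ge0$. By Newton's identities, the determinants agree.

**Equal likelihoods imply (T).** For each color $c$ there is a scalar message passing map $\chi_c$, polynomial in the quantities $\tanh x_{v,i}$, that equals the indicator of $c$ on the two given attributed graphs. To construct it, follow the iterations of 1-WL. At each iteration, interpolate the new indicators as polynomials in the old indicators and their neighborhood sums, which take finitely many values on these graphs.

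Fix $c_0,\dots,c_k$, and let $a$ be the first feature coordinate of the nodes of color $c_k$. Put

$$\varphi_v=\chi_{c_k}(v)^2\,(\tanh x_{v,1}-\tanh a).$$

Let $\Psi$ have first channel $\operatorname{diag}(\chi_{c_0})\mathbf A\cdots\operatorname{diag}(\chi_{c_{k-1}})\mathbf A\varphi$, and zero in all other channels. Its derivatives are bounded on each of the finitely many shapes of views. Hence $\Psi$ is Lipschitz in the maximum norm, uniformly over all graphs. By the contraction principle and the inverse function theorem, $\mathrm{id}+\varepsilon\Psi$ is a flow for small $|\varepsilon|$.

On the two given attributed graphs, $\varphi=0$, and its derivative is $\tanh'(a)\mathbf D_{c_k}$ acting on the first channel. In particular, the Gaussian term of (1) does not depend on $\varepsilon$. On either graph,

$$\frac{d\ell}{d\varepsilon}\Big|_{\varepsilon=0}=\operatorname{tr}D\Psi=\tanh'(a)\operatorname{tr}\big(\mathbf D_{c_0}\mathbf A\mathbf D_{c_1}\cdots\mathbf A\mathbf D_{c_k}\big).$$

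Equal likelihoods for all small $\varepsilon$ therefore give equal traces for every product (6), which is (T). □
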